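# Lossy Likelihoods for Markov Sources Can Require Exponentially Many States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random codebook with distribution $Q$ describes data $X_1^n$ within distortion $D$ at a rate of about

$$-\frac1n\log Q(B(X_1^n,D)),$$

where $B(X_1^n,D)$ is the distortion ball. We ask how close this rate can come to the rate-distortion function when the source is a finite Markov chain and $Q$ is a hidden Markov model with $K$ states. For Hamming distortion at any fixed $D\in(0,1)$, the worst excess rate over ergodic aperiodic chains with at most $(\log K)^4$ letters is $(\log K)^{-1+o(1)}$. So, in the worst case over alphabets of size at most $\epsilon^{-4}$, an excess of $\epsilon$ takes $\exp(\epsilon^{-1+o(1)})$ states, and independent blocks attain this exponent. We prove weaker polylogarithmic lower bounds for binary sources of order $O(\log\log K)$ at a suitable $D$, and for first-order sources on a fixed alphabet with a 0–1 distortion function at $D=0$. The sources in these bounds depend on $K$.

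## 1 Introduction

Let $(X_n)_{n\ge1}$ be a source and let $\{Q_\theta\}_{\theta\in\Theta}$ be a family of codebook distributions. Harrison and Kontoyiannis (2002) [10] proposed choosing $\theta$ to maximize the *lossy likelihood* $Q_\theta(B(X_1^n,D))$, and Madiman, Harrison and Kontoyiannis (2004) [16] studied a penalized version. Harrison (2003) [8] proved that the normalized negative logarithm of the lossy likelihood epi-converges under mixing and regularity conditions. For compact families, such as Markov chains on a finite alphabet, this identifies the rate that the method attains in the limit.

That leaves the question of how far the limit is from the rate-distortion function $R(D)$. In two classical cases a small family loses nothing. A memoryless source has a memoryless optimal codebook, and the optimal lossless model of a Markov source is the source itself. For lossy compression of a Markov source, the general guarantee comes from the bound of Wyner and Ziv (1971) [17] for independent blocks. Write $\Delta_K(P,D)$ for the least excess over $R(D)$ among codebooks with $K$ states, defined precisely in Section 2.

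**Proposition 1.1.** *Let $P$ be a stationary, irreducible, aperiodic Markov chain on a finite set $S$. Let the reproduction alphabet $T$ have $2\le|T|\le K$, and suppose that every source letter can be reproduced with zero distortion. Then for $D\ge0$,*

$$\Delta_K(P,D)\le\frac{\log|S|}{\lfloor\log K/\log|T|\rfloor}.$$

This is essentially known, and the Appendix recalls the proof. The bound looks wasteful. It spends exponentially many states on storing a block, and then forgets everything at the block boundary. One would hope that a well-fitted hidden Markov model could reach excess $\epsilon$ with a number of states polynomial in $|S|$ and $1/\epsilon$.

We show that it cannot. When the alphabet may grow polynomially in $1/\epsilon$, Proposition 1.1 is sharp up to powers of $\log\log K$, even for Hamming distortion and positive transition probabilities. The result uses no complexity assumption, and it holds however the model is fitted.

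The rate of a given codebook with memory is studied by Yang and Kieffer (1998) [18], Dembo and Kontoyiannis (2002) [4] and Harrison (2008) [9]. Elshafiy and Rose (2022) [5] optimize it over Markov codebooks. Gray (1971) [7] found $R(D)$ for Markov sources at small distortions; see [11, 13] for later bounds and block approximations. We know of no earlier lower bound on the decay of $\Delta_K$ for finite Markov sources.

The proofs borrow three ideas. The first is Körner's graph entropy [12]. The second is the sum-check method of Lund, Fortnow, Karloff and Nisan [15], applied to inner products as in [1] and with the halving step of [2]. The third is the argument of Chor and Goldreich [3] that independent vectors of high entropy have an unpredictable inner product. The new part is a Markov source for which near-optimality forces the codebook to compute an inner product.

## 2 Main Results

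Throughout, $S$ and $T$ are finite, and $(X_n)_{n\ge1}$ is stationary and ergodic with distribution $P$. The distortion function $\rho:S\times T\to[0,\infty)$ has $\min_y\rho(x,y)=0$ for each $x$. *Hamming distortion* means $S=T$ and $\rho(x,y)=1\{x\ne y\}$. Logarithms are natural. Define

$$d(x_1^n,y_1^n):=\sum_{t=1}^n\rho(x_t,y_t),\qquad B(x_1^n,D):=\{y_1^n:d(x_1^n,y_1^n)\le nD\},$$

$$L_n(Q,x_1^n):=-\frac1n\log Q(B(x_1^n,D)),$$

$$R_n(D):=\frac1n\min\{I(X_1^n;Y_1^n):Ed(X_1^n,Y_1^n)\le nD\},\qquad R(D):=\lim_nR_n(D).$$

A distribution $Q$ on $T^n$ is a *$K$-state codebook* if

$$Q(y_1^n)=\sum_{\sigma_0,\dots,\sigma_n\in\{1,\dots,K\}}\pi(\sigma_0)\prod_{t=1}^nM_t(\sigma_t,y_t\mid\sigma_{t-1})\tag{2.1}$$

for a probability vector $\pi$ and stochastic kernels $M_t$. It is *homogeneous* if $M_t$ does not depend on $t$. We impose no stationarity or mixing condition on $Q$. Define

$$\Delta_K(P,D):=\liminf_{n\to\infty}\ \inf_QEL_n(Q,X_1^n)-R(D),$$

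where the infimum is over all $K$-state codebooks on $T^n$.

Let $\mathcal P_K$ be the class of stationary first-order Markov chains with at most $(\log K)^4$ letters and with every transition probability at least $(\log K)^{-7}$.

**Theorem 2.1.** *Take Hamming distortion and fix $D\in(0,1)$. There is a $c=c(D)>0$ such that, for all sufficiently large $K$,*

$$\frac{c}{\log K\,(\log\log K)^{24}}\ \le\ \sup_{P\in\mathcal P_K}\Delta_K(P,D)\ \le\ \frac{32(\log\log K)^2}{\log K}.\tag{2.2}$$

The upper bound is Proposition 1.1, so it holds for every irreducible aperiodic chain with at most $(\log K)^4$ letters.

For the lower bound, the source chooses one of several *tracks* in each block and writes a simple random word on it. A reproduction word saves rate by serving one word from every track at once. A nearly optimal codebook must therefore nearly be a coupling of the tracks. We arrange that every such coupling evaluates the inner product of the two halves of a block, although the source never does. This cannot be done with few states at the midpoint.

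### 2.1 Fixed alphabets

The alphabet in Theorem 2.1 grows with $K$. Exponentially many states can also be needed on fixed alphabets, though here we do not obtain the sharp exponent.

**Theorem 2.2.** *Take Hamming distortion. There is a constant $C$ such that, for all sufficiently large $K$, some stationary ergodic binary Markov chain $P$ of order at most $C\log\log K$ and some $D\in(0,1/2)$ satisfy*

$$\Delta_K(P,D)\ge(\log K)^{-2}(\log\log K)^{-C}.$$

**Theorem 2.3.** *There are finite sets $S,T$, a distortion function $\rho:S\times T\to\{0,1\}$ and a constant $c>0$ with the following property. For each $\gamma\in(0,1/2]$, some stationary, irreducible, aperiodic first-order Markov chain $P_\gamma$ on $S$ satisfies*

$$\Delta_K(P_\gamma,0)\ge c\,\gamma^3K^{-48\gamma}\qquad\text{for all }K\ge1.$$

Taking $\gamma=1/\log K$ gives a worst-case excess of at least a constant times $(\log K)^{-3}$, with $S$, $T$ and $\rho$ fixed. Holding $\gamma$ fixed gives a single source for which no finite-state codebook is optimal, with a polynomial lower bound whose exponent is as small as we like. We do not know whether a single finite Markov source can make $\Delta_K$ decay more slowly than every negative power of $K$.

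We prove all three lower bounds in a stronger form. For $s\in(0,\infty]$ let

$$Z_Q(x_1^n):=\sum_{y_1^n}Q(y_1^n)e^{-sd(x_1^n,y_1^n)},\qquad\Gamma_K(s):=\liminf_{n\to\infty}\ \inf_Q\frac1nE[-\log Z_Q(X_1^n)].$$

We use $s=\infty$ only when $D=0$, with the convention $\infty\cdot0=0$. For each source we find an $s$ such that

$$\Gamma_K(s)\ge sD+R(D)+\epsilon,\tag{2.3}$$

where $\epsilon$ is the claimed lower bound. This gives $\Delta_K\ge\epsilon$, because

$$L_n(Q,x_1^n)\ge-\frac1n\log Z_Q(x_1^n)-sD.\tag{2.4}$$

### 2.2 Examples

#### 2.2.1 Example: Markov codebooks

A Markov chain of order $j$ is a $|T|^j$-state codebook. Apply Theorem 2.1 with $K=j^{5j}$ and $j$ large. We obtain a first-order source on $j^{4+o(1)}$ letters for which every codebook of order $j$ has excess at least $j^{-1-o(1)}$. Similarly, Theorem 2.2 gives a binary source of order $O(\log j)$ for which every codebook of order $j$ has excess at least $j^{-2-o(1)}$.

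#### 2.2.2 Example: model selection

Consider any procedure that sees $n$ source letters and returns a hidden Markov codebook with at most $n$ states. Take $K=n$ in Theorem 2.1. There is a source with at most $(\log n)^8$ parameters on which the returned codebook, used on fresh data, has asymptotic excess at least $(\log n)^{-1-o(1)}$. No choice of penalty avoids this, since the bound applies to every candidate.

### 2.3 Applications

#### 2.3.1 Maxima of the lossy likelihood

Let $\Theta_K$ be the compact set of parameters $(\pi,M)$ of homogeneous $K$-state codebooks.

**Corollary 2.4.** *For each source constructed in Theorems 2.1–2.3, with its lower bound $\epsilon$,*

$$\mathrm{Prob}\Big\{\liminf_{n\to\infty}\inf_{\theta\in\Theta_K}L_n(Q_\theta,X_1^n)\ge R(D)+\epsilon\Big\}=1.$$

*Proof.* We use the covering argument of [8, Section 2.3.1]. Fix $\alpha>0$. As $\theta'$ ranges over parameters with positive entries, the open sets $\{\theta:\theta<(1+\alpha)\theta'\text{ entrywise}\}$ cover $\Theta_K$. Take a finite subcover. On the set belonging to $\theta'$ we have $Z_{Q_\theta}\le(1+\alpha)^{n+1}Z_{Q_{\theta'}}$.

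Up to bounded factors, $Z_{Q_{\theta'}}(X_1^n)$ is the norm of a product of positive matrices indexed by $X_1,\dots,X_n$. By the Furstenberg–Kesten theorem [6], $-n^{-1}\log Z_{Q_{\theta'}}(X_1^n)$ converges a.s. to the limit of its expectations. This limit is at least $\Gamma_K(s)$. Apply (2.3) and (2.4), and let $\alpha\downarrow0$ along a sequence. □

#### 2.3.2 Finite-state decoders

A *$K$-state decoder* starts in a fixed state. At time $t$, in state $\sigma$, it reads one word from a prefix-free set of binary strings that may depend on $(t,\sigma)$. The set may consist of the empty word alone. The triple of $t$, $\sigma$ and the word determines $y_t$ and the next state. The encoder is unrestricted. Time-varying trellis codes are a special case.

**Corollary 2.5.** *In the setting of Theorem 2.1, consider codes with $K$-state decoders and mean distortion at most $D$. The least asymptotic excess of their mean rate over $R(D)$, in the worst case over $\mathcal P_K$, is $(\log K)^{-1+o(1)}$.*

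*Proof.* By Kraft's inequality, a decoder yields a $K$-state codebook with $Q(y_1^n)\ge2^{-l}$ whenever an input of $l$ bits produces $y_1^n$. Then $-\log Z_Q(x_1^n)\le l\log2+sd(x_1^n,y_1^n)$, and (2.3) gives the lower bound.

For the upper bound we use a theorem of Li and El Gamal [14]. If a random variable has rate-distortion function $\bar R$ bits at level $D$, then any mean length above $\bar R+\log_2(\bar R+1)+6$ is achieved by a prefix code with mean distortion at most $D$. Apply this to blocks of length $j=\lfloor\log K/\log|T|\rfloor$, which the decoder can store. By (A.1) in the Appendix, the excess is $O((\log|S|+\log j)/j)$. □

## 3 Proof of Theorem 2.1

Only the lower bound remains. We assume that $K$ is large, and implied constants may depend on $D$. For a finite signed measure, $\|\cdot\|$ denotes the $\ell^1$ norm.

### 3.1 Preliminaries

Call a distribution on pairs *$K$-split* if it is a mixture of at most $K$ product distributions. Conditioning on $\sigma_t$ in (2.1) shows that a $K$-state codebook is $K$-split across every cut.

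Write $Z_Q(x_1^t)$ for the quantity computed from the first $t$ coordinates of $Q$. If it is positive and $t<t'$, then

$$Z_Q(x_1^{t'})/Z_Q(x_1^t)=Z_{Q'}(x_{t+1}^{t'})\le1,\tag{3.1}$$

where $Q'$ is a $K$-state codebook determined by $Q$ and $x_1^t$. It uses the kernels $M_{t+1},M_{t+2},\dots$ and starts from the law of $\sigma_t$ reweighted by $e^{-sd(x_1^t,Y_1^t)}$.

The next two lemmas are proved in the Appendix. The first says that a nearly optimal cover is nearly a coupling.

**Lemma 3.1.** *Let $U$ take values in a finite set divided into $k$ tracks, each of probability $1/k$. Let $\mathcal Y$ be a random subset with at most one point on each track. Put $c(x):=\mathrm{Prob}\{x\in\mathcal Y\}$ and*

$$\eta':=E[-\log c(U)]-H(U)+\log k.$$

*Let $\kappa$ be the subprobability law of the $k$ points of $\mathcal Y$ on the event that $\mathcal Y$ meets every track. Then $\eta'\ge0$, and each marginal of $\kappa$ is within $k\sqrt{2\eta'}$, in $\ell^1$, of the conditional law of $U$ on that track.*

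**Lemma 3.2.** *Let $F$ be a prime field with $q$ elements, let $G$ be finite, and let $a:G\to F$. Let $A$ be a finite measure on $F^m\times F^m\times G$ such that each $A(\cdot,\cdot,g)$ is a sum of at most $K$ product measures. Then*

$$\|A\|\le8\sum_{u,v,g}\big(A(u,v,g)-q^{-2m}\big)_++16\,A\{u\cdot v\ne a(g)\}+512\,K|G|\,q^{-m}.$$

### 3.2 The tracks

Let $m=2^r$ be the least power of two with $m\ge\log_2K$. Choose a prime $q\in[4r,8r]$ and let $F$ be the field with $q$ elements.

Put $\mathcal Z_\ell:=F^{2^\ell}\times F^{2^\ell}$, and write $\langle z\rangle:=u\cdot v$ for $z=(u,v)$. For $z\in\mathcal Z_\ell$ with $\ell\ge1$, and $t\in F$, define

$$z^t:=\big((u_{2i-1}+tu_{2i})_i,\ (v_{2i-1}+tv_{2i})_i\big)\in\mathcal Z_{\ell-1},\qquad g_z(t):=\langle z^t\rangle.$$

The map $z\mapsto z^t$ is linear and onto, so it preserves uniformity. The polynomial $g_z$ has degree at most two, and its constant and quadratic coefficients add up to $\langle z\rangle$.

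We use two kinds of objects, each with a *level* $\ell$ and a vector $z\in\mathcal Z_\ell$.

- A *claim* is a triple $(\ell,z,a)$ with $1\le\ell\le r-1$ and $a\in F$. It is *true* if $a=\langle z\rangle$.
- A *step* is a triple $(\ell,z,g)$ with $1\le\ell\le r$, where $g(t)=g_0+g_1t+g_2t^2$ is a polynomial over $F$. It is *true* if $g=g_z$. At level 1 only true steps are allowed.

Each claim and each step has weight $1/|\mathcal Z_\ell|$. There are two further objects: $\circ$, of weight 1, and $\perp$, of weight $(r-1)q^3$.

The *main track* contains all steps and a copy of every claim. For each $j\in J:=F\cup\{*\}$ there is a *side track*, containing copies of every claim, of $\circ$ and of $\perp$. There are $k:=q+2$ tracks, and each has total weight

$$W:=1+(r-1)q+(r-1)q^3.$$

Choose a track uniformly, and then choose an object on it with probability proportional to weight. Call the result $U$, and put $H_0:=H(U)-\log k$.

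Define maps $\phi_j$ from the main track to side track $j$. Each $\phi_j$ sends a claim to its copy. On steps,

$$\phi_*(\ell,z,g):=\begin{cases}(\ell,z,g_0+g_2)&\ell<r,\\ \circ&\ell=r,\end{cases}\qquad\phi_t(\ell,z,g):=\begin{cases}(\ell-1,z^t,g(t))&\ell>1,\\ \circ&\ell=1.\end{cases}$$

Consider a tuple $(C,(C_j)_{j\in J})$ with one object from each track, $C$ being on the main track. It is *compatible* if either $C_j=\perp$ for all $j$, or $C_j=\phi_j(C)$ for all $j$.

The tracks have a compatible coupling, which we call the *honest coupling*. Draw $C$ by weight. If $C$ is a true step or a false claim, put $C_j=\phi_j(C)$ for all $j$. Otherwise put $C_j=\perp$ for all $j$. To check the marginals, note that the true steps of each level have total weight 1. Each $\phi_j$ carries them onto $\circ$ and the true claims, with the correct weights. The false claims are carried to their copies, and the remaining weight goes to $\perp$.

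We now write each object $x$ as a word $x(1),\dots,x(2m)$. Every letter records the track and a *label*. The label is $(\ell,a)$ for a claim, $(\ell,g)$ for a step, and the object itself for $\circ$ and $\perp$. The letters of a claim also list $u_1,\dots,u_{2^\ell},v_1,\dots,v_{2^\ell}$ in order, each repeated $m/2^\ell$ times. The letters of a step list the pairs $(u_1,u_2),(u_3,u_4),\dots,(v_1,v_2),\dots$ in order, each repeated $2m/2^\ell$ times.

The set $\mathcal A$ of letters has size $O(r^6)$. The encoding has three properties.

(a) The word $U$ is a time-inhomogeneous Markov chain. Indeed, every letter shows the track and label. Given these, successive runs carry independent uniform values, except for level 1 steps, which have only two runs. Moreover, a letter that can occur at a given position has probability at least $1/(kWq^4)$ there.

(b) The $p$th letter of $\phi_j(C)$ is a function $\phi_{j,p}$ of the $p$th letter of $C$.

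(c) For $C=(r,(u,v),g)$, the first halves of $C$ and of all the $\phi_j(C)$ depend only on $(u,g)$. The second halves depend only on $(v,g)$.

For $1\le p\le2m$, define a graph $G_p$ on $\mathcal A$. Two distinct letters are adjacent in each of these cases:

- they lie on the same track;
- they lie on side tracks and exactly one has label $\perp$;
- one is a main-track letter $\lambda$, and the other is a letter of side track $j$ that is neither $\perp$ nor $\phi_{j,p}(\lambda)$.

By (b), a tuple is compatible exactly when, for every $p$, no two of its letters at position $p$ are adjacent in $G_p$.

### 3.3 Good covers compute the inner product

An *orientation* assigns each edge of each $G_p$ to one of its endpoints. For a word $x$, let $\mathrm{loss}(x)$ count the pairs $(p,e)$ such that $e$ is an edge of $G_p$ at $x(p)$ and is assigned to its other endpoint. Put

$$n_*:=2m\binom{|\mathcal A|}2=O(mr^{12}),\qquad\eta:=\frac1{2(100\,rkW)^2},$$

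so that $1/\eta=O(r^{12})$.

**Proposition 3.3.** *Let a random orientation be $K$-split between the positions $p\le m$ and $p>m$, and let $E_o$ denote expectation over it. For $b\ge8n_*/\eta$,*

$$E\big[-\log E_o\,b^{-\mathrm{loss}(U)}\big]\ge H_0+\tfrac34\eta.$$

*Proof.* Reverse each edge independently with probability $1/b$. The new orientation is still $K$-split. Let $\mathcal Y$ be the set of objects with zero loss under it, and let $c(x):=\mathrm{Prob}\{x\in\mathcal Y\}$. Then

$$c(x)\ge(1-1/b)^{n_*}E_o\,b^{-\mathrm{loss}(x)}\ge e^{-\eta/4}E_o\,b^{-\mathrm{loss}(x)}.$$

It therefore suffices to rule out $E[-\log c(U)]\le H_0+\eta$. Suppose that this inequality holds.

Two words in $\mathcal Y$ never have adjacent letters at the same position. So $\mathcal Y$ has at most one object on each track, and it is a compatible tuple whenever it meets every track. Take $\kappa$ from Lemma 3.1. Each marginal of $W\kappa$ is within

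$$\delta:=kW\sqrt{2\eta}=\frac1{100r}$$

of the weights on its track.

Restrict $W\kappa$ to the tuples without $\perp$ and take the marginal of $C$. Write this measure as $\nu+\iota$, where $\nu$ lives on steps and $\iota$ on claims. Away from $\perp$, the marginal of $W\kappa$ on side track $j$ is $\phi_j\nu+\iota$. The term $\iota$ is the same for every $j$, so

$$\|\phi_t\nu-\phi_*\nu\|\le2\delta\qquad(t\in F).\tag{3.2}$$

Evaluating the marginal of track $*$ at $\circ$ gives

$$\nu\{\text{steps of level }r\}\ge1-\delta.\tag{3.3}$$

Let $f_\ell$ be the $\nu$-mass of the false steps of level $\ell$, so that $f_1=0$. Fix $2\le\ell\le r$, and let $\mathcal F$ be the set of false claims of level $\ell-1$. Only a false step of level $\ell-1$ can be sent into $\mathcal F$ by $\phi_*$. Hence $\phi_*\nu(\mathcal F)\le f_{\ell-1}$.

If $(\ell,z,g)$ is false, then $g$ and $g_z$ agree at no more than two points. So $\phi_t(\ell,z,g)\in\mathcal F$ for at least $q-2$ values of $t$. Averaging (3.2) over $t$ gives

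$$(1-2/q)f_\ell\le f_{\ell-1}+2\delta.$$

Since $(1-2/q)^r\ge1/2$, it follows that

$$f_r\le4r\delta.\tag{3.4}$$

Now put $A(u,v,g):=\nu(r,(u,v),g)$. This is $W$ times the probability that the step and all its images under the $\phi_j$ have zero loss. By (c) and the $K$-split property, $A(\cdot,\cdot,g)$ is a sum of at most $K$ product measures. Each step of level $r$ has weight $q^{-2m}$, and $\nu$ is dominated by the main marginal of $W\kappa$. Hence $\sum(A-q^{-2m})_+\le\delta$.

Apply Lemma 3.2 with $a(g)=g_0+g_2$. A step with $u\cdot v\ne a(g)$ is false, so (3.3) and (3.4) give

$$1-\delta\le8\delta+64r\delta+512Kq^{3-m}.$$

Here $9\delta+64r\delta\le0.73$, and the last term tends to zero because $K\le2^m$. This is a contradiction. □

### 3.4 Passing to Hamming distortion

We turn $U$ into a source block $\tilde X$ of length $n_0:=(1+j_0)n_*$, where the integer $j_0$ depends only on $D$. Put $b:=\lceil8n_0/\eta\rceil$ and $s:=\log b$.

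The first $n_*$ slots are indexed by $(p,e)$, in increasing order of $p$, where $e$ runs over the two-element subsets of $\mathcal A$. The slot $(p,e)$ is *exposed* if $e$ is an edge of $G_p$ containing $U(p)$. Otherwise it is *masked*. It holds the symbol $(p,e,U(p),\xi)$. Here $\xi=0$ in an exposed slot, and $\xi$ is an independent uniform element of $\{1,\dots,b^2\}$ in a masked slot.

The other $j_0n_*$ slots are padding. Each is masked independently with probability $\vartheta$ and is otherwise exposed. It holds its own index and a value $\xi$ chosen by the same rule. If $j_0$ is large enough, some $\vartheta\in[D/2,(1+D)/2]$ makes the total number $\mu$ of masked slots satisfy $E\mu=n_0D$.

Let $S=T$ be the set of symbols that can occur. Then

$$|S|\le n_0|\mathcal A|(b^2+1)\le m^3r^{O(1)}\le(\log K)^4.$$

*A good test channel.* Draw a tuple from the honest coupling, and let $U$ be a uniformly chosen member of it. Define $\tilde Y$ from the tuple as follows. If $e$ is an edge of $G_p$ and one of the $k$ words has an endpoint $\lambda$ of $e$ at position $p$, put $(p,e,\lambda,0)$ in slot $(p,e)$. Compatibility makes $\lambda$ unique. Use $\xi=0$ in the padding and a fixed symbol in all other slots.

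Every exposed slot is then reproduced correctly. Given the tuple, $U$ is uniform on $k$ objects. Hence

$$Ed(\tilde X,\tilde Y)\le n_0D,\qquad I(\tilde X;\tilde Y)\le H(U)-\log k=H_0.\tag{3.5}$$

*Codebooks with $K$ states.* Let $Q$ be a $K$-state codebook on $T^{n_0}$. A word $y$ defines an orientation: assign the edge $e$ of $G_p$ to $\lambda$ if slot $(p,e)$ of $y$ holds $(p,e,\lambda,0)$, and to a fixed endpoint if there is no such $\lambda$. Under $Q$ this orientation is $K$-split.

At least $\mathrm{loss}(U)$ exposed slots of $\tilde X$ disagree with $y$. A masked slot agrees with $y$ with probability at most $b^{-2}$. Condition on $U$ and on the set of masked slots, and average over the values $\xi$:

$$E_\xi Z_Q(\tilde X)\le(b^{-1}+b^{-2})^\mu\,E_o\,b^{-\mathrm{loss}(U)}\le e^{-s\mu+\eta/8}\,E_o\,b^{-\mathrm{loss}(U)}.$$

Jensen's inequality and Proposition 3.3 now give

$$E[-\log Z_Q(\tilde X)]\ge sn_0D+H_0+\eta/2.\tag{3.6}$$

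### 3.5 The stationary source

Concatenate independent copies of $\tilde X$, starting at a uniformly chosen slot. By (a), and because each symbol shows its slot, this is a stationary Markov chain on $S$. Let $\varpi$ be its marginal distribution.

At each time, independently with probability $\gamma:=m^{-3}$, restart the chain by drawing the next symbol from $\varpi$. The resulting chain $P$ is stationary with the same marginal. By (a), all its transition probabilities are at least

$$\gamma\min\varpi\ge m^{-6}r^{-O(1)}\ge(\log K)^{-7}.$$

So $P\in\mathcal P_K$.

The *skeleton* of $X_1^n$ consists of the restart times and the slot indices. A *complete block* is a stretch of $X_1^n$ that runs through all $n_0$ slots with no restart after its first symbol. Given the skeleton, the complete blocks are independent copies of $\tilde X$, independent of all other symbols. Their expected number is $\zeta(n-n_0+1)/n_0$, where

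$$\zeta:=(1-\gamma)^{n_0-1}\ge1-\gamma n_0.$$

Factor $Z_Q(X_1^n)$ at the boundaries of the complete blocks, using (3.1). Apply (3.6) to each complete block, conditionally on the skeleton and the past, and bound the other factors by 1. This gives

$$\Gamma_K(s)\ge\zeta\Big(sD+\frac{H_0+\eta/2}{n_0}\Big).\tag{3.7}$$

For an upper bound on $R(D)$, use the test channel of (3.5) on each complete block and copy all other symbols. The mean distortion is at most $nD$. The mutual information is at most the entropy of the skeleton plus the conditional mutual information given the skeleton. With $h_2$ the binary entropy function, this gives

$$R(D)\le\frac{H_0}{n_0}+(1-\zeta)\log|S|+h_2(\gamma)+\gamma\log n_0.\tag{3.8}$$

The quantities $s$, $H_0/n_0$ and $\log|S|$ are all $O(r)$. Subtracting (3.8) from (3.7), we obtain

$$\Gamma_K(s)-sD-R(D)\ge\frac\eta{2n_0}-O(\gamma n_0r)\ge\frac\eta{4n_0}\ge\frac{c'}{mr^{24}}$$

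for some $c'>0$. Since $m<2\log_2K$ and $r=\log_2m$, this proves (2.3) and Theorem 2.1. □

## 4 Proof of Theorem 2.2

We keep Sections 3.1–3.3 and change the encoding. The alphabet is $\{+,-\}$. Put $b:=\lceil8n_*/\eta\rceil$, $\tau:=mr^{30}$ and $s:=2(\log b)/\tau$.

Replace each of the $n_*$ slots $(p,e)$ by $\tau$ *frames*, with no padding. A frame consists of a header and one payload bit, and has length $w=O(r)$.

The header begins with $(-,+,+,+,+,-)$. It continues with a fixed-length binary description of $U(p)$ and of the index of the frame in the block, in which the digits are written as $(+,-)$ and $(-,+)$. The whole header is then multiplied by an independent uniform sign.

Order the two elements of each $e$. In an exposed slot, all payload bits are $+$ if $U(p)$ is the first element and $-$ if it is the second. In a masked slot they are independent uniform signs.

This defines a block $\tilde X$ of length $n_0:=n_*\tau w\le m^2r^{O(1)}$. Let $P$ be the stationary ergodic process obtained by concatenating independent blocks with a uniform phase.

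Four equal signs in a row occur only in the marker at the start of a header. Any $2w$ consecutive bits therefore determine the frame boundaries, and also the index and the letter $U(p)$ in their last complete frame. By (a), these make the later frames independent of the earlier ones. So $P$ is Markov of order $2w=O(\log\log K)$.

Let $\mu$ be the number of bits in the block other than exposed payload bits, and put $D:=E\mu/(2n_0)\in(0,1/2)$. As in Section 3.4, the honest tuple defines a word $\tilde Y$ that matches every exposed payload bit. Each other bit is matched with probability $1/2$. Thus (3.5) holds.

A word $y$ defines an orientation: assign the edge $e$ of $G_p$ to its first endpoint exactly when at least half of the payload bits of $y$ in slot $(p,e)$ are $+$. Each unit of $\mathrm{loss}(U)$ then causes at least $\tau/2$ exposed errors, which contribute a factor of at most $e^{-s\tau/2}=1/b$ to $e^{-sd}$.

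For each of the other $\mu$ bits, write $e^{-s1\{x\ne y\}}=e^{-s/2}e^{sxy/2}$. These bits are governed by at most $2n_*\tau$ independent signs, and each sign multiplies at most $w$ bits. Since $\cosh(sw/2)\le e^{s^2w^2/8}$, averaging over the signs gives

$$E_{\rm signs}Z_Q(\tilde X)\le\exp\Big(-\frac{s\mu}2+\frac{n_*w^2(\log b)^2}\tau\Big)E_o\,b^{-\mathrm{loss}(U)}.$$

The second term in the exponent is $O(r^{-14})=o(\eta)$. So Proposition 3.3 gives (3.6) again. The derivation of (3.7) and (3.8), now with $\gamma=0$, proves (2.3) with $\epsilon=\eta/(2n_0)\ge m^{-2}r^{-O(1)}$. □

## 5 Proof of Theorem 2.3

On a fixed alphabet a letter cannot record its position or its level. We use random lengths instead, and remove one term of the inner product at a time. Here $s=\infty$, and $c_1,c_2,c_3$ are positive absolute constants.

### 5.1 The source and the distortion

Let $n_1,\dots,n_4$ be independent geometric variables on $\{1,2,\dots\}$ with mean $1/\gamma$. Put $\ell:=n_3-1$ and $h:=n_3+n_4-2$. Call $\omega:=(n_1,n_2,h)$ the *shape*. Given the shape, $\ell$ is uniform on $\{0,\dots,h\}$.

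In this section a *claim* of shape $\omega$ is a triple $(\ell,z,a)$ with $0\le\ell\le h$, $z=(u,v)\in\mathbb F_2^{n_1}\times\mathbb F_2^{n_2}$ and *value* $a\in\mathbb F_2$. It is *true* if

$$a=\langle z\rangle_\ell:=\sum_{i=1}^\ell u_iv_i,$$

where indices are read cyclically. Let $z^+$ be obtained by rotating $u$ and $v$ one place to the left. Then $\langle z\rangle_\ell=u_1v_1+\langle z^+\rangle_{\ell-1}$.

Write a claim as three segments of bits: $u$, then $v$, then $1^{\ell+1}0^{h-\ell+1}$. The letter at each position records:

- a track in $\{1,2,3\}$;
- the name of the segment;
- the current bit, and the next bit of the segment or an end mark;
- four *flags* that are constant along the word, namely $a$, $u_1$, $v_1$ and $1\{\ell=0\}$.

The source block $U$ is a uniform claim of random shape, written on a uniform track. Its mean length is $4/\gamma$. Given the track and flags, the segments are independent, and in each of them the pairs (current bit, next bit) form a Markov chain. Concatenating independent blocks therefore gives an irreducible aperiodic Markov chain. Let $P_\gamma$ be its stationary version. Its alphabet $S$ does not depend on $\gamma$.

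Let $C_1=(\ell,z,a)$, $C_2$ and $C_3$ be claims of one shape on the three tracks. Call the triple *active* if $C_3$ has value 0. Call it *compatible* if one of the following holds:

- it is not active, and $C_2=C_1$;
- it is active, $\ell=0$ and $a=0$;
- it is active, $\ell\ge1$ and $C_2=(\ell-1,z^+,a+u_1v_1)$.

These conditions can be checked one position at a time. The flags determine which case applies and whether the values are right. In the last case, the current bit of $C_2$ must also equal the next bit of $C_1$, or must equal $u_1$, $v_1$ and $0$ at the ends of the three segments, respectively.

Let $T$ consist of the triples of letters, one from each track, that agree on the segment name and the presence of an end mark and that pass this check. Put $\rho(x,y):=0$ if $x$ belongs to the triple $y$, and $\rho(x,y):=1$ otherwise.

Again there is an honest coupling. Given the shape, draw $C_1=(\ell,z,a)$ uniformly and put $C_3:=(\ell,z,a+\langle z\rangle_\ell)$. If $C_1$ is false, put $C_2:=C_1$. If $C_1$ is true, let $C_2$ be the true claim at $(\ell-1,z^+)$, or at $(h,z)$ when $\ell=0$. Both $C_2$ and $C_3$ are bijective images of $C_1$, so they are uniform. The triple is compatible. In particular, every letter of $S$ has a reproduction with zero distortion.

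Use this coupling in every block, and let $Y$ list the triples of letters. Given $Y$, the tracks of the source blocks are independent and uniform. Blocks start at rate $\gamma/4$, and the source has entropy rate $\gamma H(U)/4$. Hence

$$R(0)\le\frac\gamma4\big(H(U)-\log3\big).\tag{5.1}$$

### 5.2 The lower bound

Let $Y_1,Y_2,\dots$ be generated with $K$ states. For a block word $x$, let $c(x)$ be the probability that $Y$ begins with a zero-distortion reproduction of $x$. We first bound $E[-\log c(U)]$ from below, and may assume that it is finite.

Let $\mathcal E_\omega$ be the event that $Y$ begins with the segment names and end marks of shape $\omega$. These events are disjoint. Apply Lemma 3.1 to $U$ given $\omega$ and $Y$ given $\mathcal E_\omega$, with $\mathcal Y$ the set of words reproduced with zero distortion. Call the resulting excess $\eta_\omega\ge0$. Since $E[-\log\mathrm{Prob}(\mathcal E_\omega)]\ge H(\omega)$,

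$$E[-\log c(U)]\ge H(U)-\log3+E\eta_\omega.\tag{5.2}$$

Put $h_0:=\lceil4\log_2K\rceil+104$, and fix a shape with

$$h_0\le h\le2h_0\le\min(n_1,n_2).\tag{5.3}$$

Take $\kappa$ from Lemma 3.1 and put $\delta:=3\sqrt{2\eta_\omega}$. Let $\nu_i$ be the marginal of $C_i$ under $\kappa$ restricted to active triples. Since $C_1=C_2$ on the other triples, $\|\nu_1-\nu_2\|\le2\delta$. The marginal of $C_3$ gives $\|\nu_1\|\ge1/2-\delta$.

Let $\mathcal F_\ell$ be the set of false claims of level $\ell$, and put $f_\ell:=\nu_1(\mathcal F_\ell)$. Compatibility gives $f_0=0$ and $f_\ell\le\nu_2(\mathcal F_{\ell-1})$. So

$$f_\ell-f_{\ell-1}\le(\nu_2-\nu_1)(\mathcal F_{\ell-1}).$$

The sets $\mathcal F_\ell$ are disjoint, so summing gives $f_\ell\le2\delta$ for every $\ell$.

For $\ell\ge h/4$, restrict $\kappa$ to active triples in which $C_1$ has level $\ell$. Let $A_\ell$ be the resulting law of $(u_1^\ell,v_1^\ell,g)$, where $u$ and $v$ belong to $C_1$ and $g$ lists the twelve flags of the triple.

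Cut between the first two segments. The event $\mathcal E_\omega$ is the intersection of an event on the left and an event on the right, so $Y$ given $\mathcal E_\omega$ is $K$-split. Given the shape and flags, any valid left part of a word can be joined to any valid right part. Hence each $A_\ell(\cdot,\cdot,g)$ is a sum of at most $K$ product measures.

The marginal of $C_1$ is within $\delta$ of uniform, and at most a third of the levels lie below $h/4$. Therefore

$$\sum_{\ell\ge h/4}\|A_\ell\|\ge\frac16-2\delta,\qquad\sum_{\ell\ge h/4}\ \sum_{u,v,g}\big(A_\ell(u,v,g)-2^{-2\ell}\big)_+\le\delta.$$

Apply Lemma 3.2 to each $A_\ell$, with $a(g)$ the value of $C_1$, and sum:

$$\frac16-2\delta\le8\delta+32h\delta+2^{22-h/4}K\le8\delta+32h\delta+\frac1{16}.$$

It follows that $\eta_\omega\ge c_1h_0^{-2}$.

We have $\mathrm{Prob}\{h=i\}=(i+1)\gamma^2(1-\gamma)^i$. So (5.3) has probability at least $h_0^2\gamma^2(1-\gamma)^{6h_0}$. Since $1-\gamma\ge4^{-\gamma}$ for $\gamma\le1/2$,

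$$E\eta_\omega\ge c_2\gamma^2K^{-48\gamma}.\tag{5.4}$$

Finally, let $Q$ be a $K$-state codebook on $T^n$. Extend it by independent uniform letters, and let $n'$ be the end of the source block containing time $n$. Then

$$Z_Q(X_1^{n'})\ge|T|^{-(n'-n)}Z_Q(X_1^n),$$

and $E(n'-n)$ is finite and does not depend on $n$. On average $n\gamma/4$ blocks start in $\{1,\dots,n\}$, and each is independent of its past. Applying (3.1), (5.2) and (5.4) to these blocks gives

$$\Gamma_K(\infty)\ge\frac\gamma4\big(H(U)-\log3\big)+c_3\gamma^3K^{-48\gamma}.$$

Together with (5.1), this proves (2.3) and Theorem 2.3. □

## A Appendix

*Proof of Proposition 1.1.* Put $j:=\lfloor\log K/\log|T|\rfloor$. Divide $X_1^{ij}$ and any reproduction of it into $i$ blocks of length $j$. By the Markov property, the entropies of the source blocks add up to at most $H(X_1^{ij})+i\log|S|$. Conditional entropy is subadditive, so $I(X_1^{ij};Y_1^{ij})$ is at least the sum of the blockwise mutual informations minus $i\log|S|$. Convexity of $R_j$ now gives the bound of [17],

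$$R_j(D)\le R(D)+\frac{\log|S|}j.\tag{A.1}$$

Let $Q^*$ be the output distribution of an optimal test channel for $R_j(D)$. For $\alpha\in(0,1)$, let $Q^\alpha$ be the mixture of $Q^*$ and the uniform distribution with weights $1-\alpha$ and $\alpha$. Independent blocks drawn from $Q^\alpha$ form a homogeneous codebook $Q$. Its states are the proper prefixes of a block, and there are at most $|T|^j\le K$ of them.

We use the generalized asymptotic equipartition property [9, Theorems 2 and 3]. Consider a stationary ergodic source and a memoryless codebook for which $\operatorname{ess\,inf}\rho(x,Y)$ does not depend on $x$. Then $L_n$ converges a.s. to the least relative entropy, with respect to the product of the source and codebook marginals, of a joint law with the correct source marginal and mean distortion at most $D$.

The process of $j$-blocks is ergodic and $Q^\alpha$ has full support, so this result applies to blocks. Testing it with the optimal channel gives

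$$\limsup_nL_n(Q,X_1^n)\le R_j(D)-\frac{\log(1-\alpha)}j\quad\text{a.s.}$$

Any block or partial block is matched with zero distortion with probability at least $\alpha|T|^{-j}$. This takes care of lengths not divisible by $j$. It also shows that $L_n$ is bounded, so the inequality holds in expectation. Let $\alpha\downarrow0$ and use (A.1). □

*Proof of Lemma 3.1.* We have $\sum_xc(x)\le k$. Extend $c/k$ to a probability distribution by adding one point. Then $\eta'$ is the relative entropy of the law $P_U$ of $U$ with respect to this distribution. So $\eta'\ge0$, and Pinsker's inequality gives

$$\sum_x|c(x)-kP_U(x)|+\Big(k-\sum_xc(x)\Big)\le k\sqrt{2\eta'}.$$

The second term is the expected number of tracks that $\mathcal Y$ misses. It is at least the probability that some track is missed. That probability bounds the $\ell^1$ distance between a marginal of $\kappa$ and the restriction of $c$ to the same track. On each track, $kP_U$ is the conditional law of $U$, and the triangle inequality finishes the proof. □

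*Proof of Lemma 3.2.* Let $\mathcal B:=\{A>2q^{-2m}\}$. Then $A(\mathcal B)\le2\sum(A-q^{-2m})_+$.

Write $A$ as a sum of at most $K|G|$ components. Each has the form $p\,\alpha(u)\beta(v)$ at a single $g$, where $\alpha$ and $\beta$ are probability distributions. The components with $p<512q^{-m}$ have total mass at most $512K|G|q^{-m}$. Those with at least a quarter of their mass in $\mathcal B$ have total mass at most $4A(\mathcal B)$. It suffices to show that every other component has at least $1/16$ of its mass on $\{u\cdot v\ne a(g)\}$.

Let $\alpha_0$ be a median of $\alpha(u)$ when $u$ has law $\alpha$, and define $\beta_0$ in the same way. The event $\{\alpha(u)\ge\alpha_0,\ \beta(v)\ge\beta_0\}$ has probability at least $1/4$, so it contains a point outside $\mathcal B$. Hence

$$\alpha_0\beta_0\le2q^{-2m}/p\le q^{-m}/256.$$

Put $\alpha':=\alpha1\{\alpha\le\alpha_0\}$ and $\beta':=\beta1\{\beta\le\beta_0\}$. Each has mass at least $1/2$, and their squared $\ell^2$ norms are at most $\alpha_0$ and $\beta_0$.

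For a nontrivial additive character $\chi$ of $F$, the matrix $q^{-m/2}\chi(u\cdot v)$ is unitary. Therefore

$$\Big|\sum_{u,v}\alpha'(u)\beta'(v)\chi(u\cdot v)\Big|\le\sqrt{q^m\alpha_0\beta_0}\le\frac1{16}.$$

Expanding $1\{u\cdot v=a(g)\}$ in characters gives

$$(\alpha'\times\beta')\{u\cdot v\ne a(g)\}\ge\Big(1-\frac1q\Big)\|\alpha'\|\,\|\beta'\|-\frac1{16}\ge\frac1{16}.\qquad\square$$
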